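\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{indentfirst}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}

\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathbb{F}}

\title[Boolean Intervals and Implication Bases]{Boolean Intervals and a Complexity Dichotomy for Implication Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
An implication basis can describe a closure lattice of exponential size. Fix a nonempty finite list of finite lattices. Deciding whether the closure lattice of a given basis has an interval on the list is shown to take quasi-polynomial time if the list contains a Boolean lattice, and to be NP-complete otherwise. If the list consists of one Boolean lattice of rank at least two, polynomial time is impossible under the Exponential Time Hypothesis. The algorithm rests on an extremal theorem for arbitrary finite lattices: a lattice with $n$ join-irreducible elements and no Boolean interval of rank $k$ has at most $2^{O(k^2\log^4 n)}$ elements. For bases of convex geometries, every fixed list can be tested in polynomial time.
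\end{abstract}

\maketitle

\section{Introduction}

Implication bases are a standard way to write down a finite lattice without listing its elements. The price of a short description is that simple features of the lattice may be hard to see. C. Herrmann and M. Wild gave a polynomial time test for modularity of the closure lattice \cite{HeWi96}. In contrast, T. Bichoupan proved that recognizing the bases of convex geometries is co-NP-complete \cite{Bic22}, and M. Babin proved that checking a proposed list of all meet-irreducible closed sets is co-NP-complete \cite{Bab26}. Bichoupan's theorem concerns a very local condition, since the anti-exchange property only requires that each covering pair of closed sets differ by one point.

This paper asks which local features of a closure lattice can be found from an implication basis.

Let $\HH$ be a fixed nonempty finite set of finite lattices. The \emph{$\HH$-interval problem} asks whether the closure lattice of a given basis has an interval isomorphic to a member of $\HH$. For example, A. Bj\"orner showed that a finite lattice is relatively complemented exactly when it has no three-element interval \cite{Bjo81}.

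We prove a dichotomy for all choices of $\HH$. If $\HH$ contains a Boolean lattice, then inputs of size $N$ can be decided in time $N^{O(\log^3 N)}$. Otherwise the problem is NP-complete; in particular, testing relative complementation is co-NP-complete. We also show that when $\HH$ consists of a single Boolean lattice of rank at least two, time $N^{o(\log N)}$ is impossible under the Exponential Time Hypothesis (ETH). So, assuming ETH, the problem of detecting a four-element Boolean interval is neither in P nor NP-complete. The exponents in our upper and lower bounds do not match.

The main step is an extremal theorem that makes no reference to implications: every finite lattice that is large compared with its number of join-irreducibles has a large Boolean interval. Two earlier results come closest. A. Albano and B. Chornomaz showed that large lattices contain large Boolean lattices as \emph{suborders} \cite{AlCh17}. Such a suborder may have many other elements between its members, and the subspace lattices of finite vector spaces show that it need not come with a Boolean interval of the same rank. P. Nelson and S. Norin determined the least number of points in a simple matroid of given rank with no independent flat of size $k$ \cite{NeNo19}. Their theorem gives the sharp bound, of order at most $k\log n$, on the rank of a geometric lattice with $n$ atoms and no Boolean interval of rank $k$. Their proof contracts a flat and counts parallel classes, and so it depends on the matroid structure.

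Section \ref{BoolS} proves that \emph{every} closure system on $n$ points with no Boolean interval of rank $k$ has breadth $O(k^2\log^3 n)$, and hence has at most $2^{O(k^2\log^4 n)}$ closed sets. Consequently, a class of finite lattices closed under taking intervals either contains all Boolean lattices, or has members of only quasi-polynomial size in their number of join-irreducibles. Section \ref{DichS} proves the dichotomy, and Section \ref{EthS} proves the lower bound for Boolean intervals.

Section \ref{ConvS} returns to convex geometries. On their bases every $\HH$-interval problem is solvable in polynomial time. However, every proper interval-closed class of finite lattices that includes the lattices of all convex geometries is co-NP-hard to recognize.

\section{Definitions and Background Theorems}

All closure systems and lattices are finite, and logarithms have base $2$. The closed sets of a closure system $\langle X,\phi\rangle$ include $X$ and are closed under intersection. Ordered by inclusion, they form the \emph{closure lattice}. Every lattice with $n$ join-irreducible elements is isomorphic to the closure lattice of a system on $n$ points. For closed sets $G\subseteq F$, the \emph{interval} $[G,F]$ consists of all closed sets $Y$ with $G\subseteq Y\subseteq F$. We write $\B_k$ for the lattice of subsets of a $k$-element set, the \emph{Boolean lattice of rank $k$}, where $k\geq 0$.

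A set $S\subseteq X$ is \emph{independent} if $x\notin\phi(S\setminus\{x\})$ for each $x\in S$. Subsets of independent sets are independent. The \emph{breadth} of the system is the largest size of an independent set. A minimal set with a given closure is independent, so a system of breadth $b$ on $n$ points has at most $(n+1)^b$ closed sets.
\newline

An \emph{implication basis} on $X$ is a set $\Sigma$ of implications $A\rightarrow A'$ between subsets of $X$. Its closed sets are the sets that contain $A'$ whenever they contain $A$, for each of these implications. The \emph{input size} $N$ is $|X|$ plus the total cardinality of all left and right sides. Closures are computed in polynomial time by applying implications until nothing changes. The union of bases on disjoint ground sets describes the direct product of their closure lattices, and the intervals of a direct product are the products of intervals of the factors.

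A \emph{convex geometry} is a closure system in which $\emptyset$ is closed and $\phi(C\cup\{x\})\neq\phi(C\cup\{y\})$ whenever $C$ is closed and $x,y$ are distinct points outside $C$. In a convex geometry, a closed set that covers another has exactly one more point \cite{EdJa85}.
\newline

A family $\mathcal{T}$ of sets \emph{shatters} a set $K$ if every subset of $K$ equals $Q\cap K$ for some $Q\in\mathcal{T}$. Subsets of shattered sets are shattered. We use A. Pajor's form of the Sauer--Shelah lemma \cite{Paj85}.

\begin{thm}\label{PajT}
A family $\mathcal{T}$ of subsets of a finite set $P$ shatters at least $|\mathcal{T}|$ subsets of $P$.
\end{thm}

ETH asserts that for some $\delta>0$, satisfiability of 3-CNF formulas with $p$ variables cannot be decided in time $O(2^{\delta p})$. The next statement follows from the sparsification lemma of R. Impagliazzo, R. Paturi and F. Zane \cite{IPZ01}, together with the usual replacement of each variable by a cycle of equivalent copies.

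\begin{thm}\label{SparT}
Consider CNF formulas with $\nu$ variables and clauses in total, in which each clause has at most three literals and each variable occurs in at most three clauses. Under ETH, their satisfiability cannot be decided in time $2^{o(\nu)}$.
\end{thm}

\section{Boolean Intervals of Large Closure Systems}\label{BoolS}

\begin{thm}\label{BoolT}
Let $k\geq 2$ and $n\geq 1$, and let $\ell=\lceil\log n\rceil+2$. If a closure system on $n$ points has no interval isomorphic to $\B_k$, then its breadth is less than $2^{13}k^2\ell^3$. In particular, it has at most $(n+1)^{2^{13}k^2\ell^3}$ closed sets.
\end{thm}

The proof maintains many pairs of nested closed sets, which we call gaps. Any $k$ gaps in general position span a copy of $\B_k$. Since the copy is not an interval, there is an extra closed set, which lets us either halve one gap or merge several gaps into one. Neither operation can be repeated very often. The difficulty is that each operation uses up other gaps, so we must find many operations that use up the same few.

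\begin{proof}
Let $t=2^{12}k^2\ell^3$, and suppose that $\{x_1,\dots,x_{2t}\}$ is independent. Let $M_i=\phi(\{x_j:j\neq i\})$, so that $x_j\in M_i$ if and only if $j\neq i$.

Choose $J\subseteq\{1,\dots,2t\}$ uniformly at random, and let $W_0=X\cap\bigcap_{j\in J}M_j$. A point that lies outside more than $\ell$ of the $M_i$ belongs to $W_0$ with probability less than $2^{-\ell}\leq 1/(4n)$. Also, $|J|\leq t$ with probability at least $1/2$. So we can fix $J$, and a set $I$ of $t$ indices disjoint from $J$, such that
\begin{equation}\label{SparE}
\text{every point of $W_0$ lies outside at most $\ell$ of the sets $M_i$.}
\end{equation}
Note that $x_i\in W_0\setminus M_i$ for each $i\in I$.

A \emph{state} consists of a closed set $W\subseteq W_0$ and a set of triples $a=(S_a,G_a,F_a)$, called \emph{gaps}, with the following properties, where $\Gamma_a=F_a\setminus G_a$:
\begin{itemize}
\item[(a)] $G_a$ and $F_a$ are closed, and $G_a\subsetneq F_a\subseteq W$.
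\item[(b)] The sets $S_a$ are nonempty, pairwise disjoint subsets of $I$.
\item[(c)] $W\cap\bigcap_{i\in S_a}M_i\subseteq G_a$.
\item[(d)] $\Gamma_a\cap M_i=\emptyset$ for every $i\in S_a$.
\end{itemize}
The \emph{initial state} consists of $W_0$ and the gaps $(\{i\},W_0\cap M_i,W_0)$ for $i\in I$.

Consider a state with $m\geq 1$ gaps. Define its \emph{weight} and its \emph{potential} by
\[
w=\sum_a|S_a|,\qquad \Phi=\sum_a\bigl(1+\log|\Gamma_a|\bigr).
\]
By (d) and (\ref{SparE}), each $S_a$ has at most $\ell$ elements. Therefore
\begin{equation}\label{CountE}
w\leq t,\qquad m\geq w/\ell,\qquad 0\leq\Phi\leq\ell m.
\end{equation}

Say that a gap $a$ \emph{excludes} a point $x\in W$ if $x\notin G_a$. In that case $x\notin M_i$ for some $i\in S_a$, by (c). So by (b) and (\ref{SparE}), each point of $W$ is excluded by at most $\ell$ gaps. Fix a point $\gamma_a\in\Gamma_a$ for each gap $a$, and say that a gap $y$ \emph{kills} $a$ if $y$ excludes $\gamma_a$. Each gap kills itself and is killed by at most $\ell$ gaps. A set of gaps is \emph{separated} if none of its members kills a different member.

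The \emph{damage} of $y$ is the sum of $|S_a|$ over the gaps $a$ killed by $y$. The damages add up to at most $\ell t$. Hence the set $A$ of gaps with damage at most $2\ell t/m$ has at least $m/2$ members.

For a set $Q$ of gaps, let $G_Q=W\cap\bigcap_{a\in Q}G_a$. Let $R$ be a nonempty set of gaps disjoint from $Q$. A \emph{defect on $R$ under $Q$} is a pair $(G,F)$ of closed sets such that
\[
G_{Q\cup R}\subseteq G\subsetneq F\subseteq G_Q,\qquad F\setminus G\subseteq\bigcap_{a\in R}\Gamma_a,
\]
and, when $R=\{a\}$ is a singleton, $|F\setminus G|\leq|\Gamma_a|/2$.

The following claims apply to every state.

\begin{clm}\label{LocalC}
Every separated set $K$ of $k$ gaps has a nonempty subset $R$ with a defect under $K\setminus R$.
\end{clm}

\begin{clm}\label{ManyC}
If $m\geq 16k^2\ell$, then there are a set $Q\subseteq A$ with $|Q|\leq 2k-1$ and pairwise disjoint sets of gaps $R_1,\dots,R_p$, each with a defect under $Q$, such that $\sum_j|R_j|\geq m/(16k)$.
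\end{clm}

\begin{clm}\label{StepC}
If $m\geq 16k^2\ell$, then there is a state with potential at most $\Phi-m/(32k)$ and weight at least $w-4k\ell t/m$.
\end{clm}

\begin{proof}[Proof of Claim \ref{LocalC}]
Let $F_K=\bigcap_{a\in K}F_a$. For $x\in F_K$, let
\[
\rho(x)=\{a\in K:x\notin G_a\}=\{a\in K:x\in\Gamma_a\}.
\]
For $S\subseteq K$, define the closed set
\[
C_S=F_K\cap G_{K\setminus S}=\{x\in F_K:\rho(x)\subseteq S\}.
\]
Then $C_\emptyset=G_K$. Since $K$ is separated, $\gamma_a\in F_K$ and $\rho(\gamma_a)=\{a\}$ for each $a\in K$. So the sets $C_S$, ordered by inclusion, form a copy of $\B_k$. By hypothesis, the interval $[C_\emptyset,C_K]$ contains a closed set $Y$ different from all of them.

Suppose first that $C_\emptyset\subsetneq Y\cap C_{\{a\}}\subsetneq C_{\{a\}}$ for some $a\in K$. The two successive differences in this chain are disjoint subsets of $\Gamma_a$. The pair with the smaller difference is a defect on $\{a\}$ under $K\setminus\{a\}$.

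Otherwise, let $S=\{a\in K:C_{\{a\}}\subseteq Y\}$. Then $Y$ and $C_S$ agree on all points $x\in F_K$ with $|\rho(x)|\leq 1$. Choose $x$ in their symmetric difference with $R=\rho(x)$ minimal under inclusion; thus $|R|\geq 2$. The closed sets $Y\cap C_R$ and $C_S\cap C_R$ are distinct. By minimality, every point $x'$ on which they differ has $\rho(x')=R$, and so belongs to $\bigcap_{a\in R}\Gamma_a$. Let $G$ be the intersection of these two closed sets, and let $F$ be one of the two that is different from $G$. Since $G_K\subseteq G\subsetneq F\subseteq C_R\subseteq G_{K\setminus R}$, the pair $(G,F)$ is a defect on $R$ under $K\setminus R$.
\end{proof}

\begin{proof}[Proof of Claim \ref{ManyC}]
We adapt the double sampling argument used for $\varepsilon$-nets \cite{HaWe87}. Suppose that the claim fails. For each $Q\subseteq A$ with $|Q|\leq 2k-1$, take a maximal family of pairwise disjoint sets with defects under $Q$, and let $T(Q)$ be its union. Then $|T(Q)|<m/(16k)$, and $T(Q)$ meets every set that has a defect under $Q$.

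For each separated $k$-element set $K\subseteq A$, use Claim \ref{LocalC} to fix a nonempty set $R_K\subseteq K$, a defect $(G,F)$ on $R_K$ under $K\setminus R_K$, and a point $x_K\in F\setminus G$.

Now choose a $(2k-1)$-element set $P\subseteq A$ uniformly at random. Call a $k$-element set $K\subseteq P$ \emph{good} if it is separated and no member of $P\setminus K$ excludes $x_K$. Call a set $Q\subseteq P$ \emph{tight} if $T(Q)\cap P=\emptyset$. Let $\alpha$ be the fraction of the $k$-element subsets of $P$ that are not good, and let $\beta$ be the fraction of all subsets of $P$ that are not tight. In the estimates below we use $|A|-2k\geq 3m/8$.

A random $k$-element subset $K$ of $P$ is a uniformly random $k$-element subset of $A$. It fails to be separated with probability at most $k(k-1)\ell/(|A|-1)$. Given a separated $K$, each of the $k-1$ members of $P\setminus K$ is uniform in $A\setminus K$. So some member excludes $x_K$ with probability at most $(k-1)\ell/(|A|-k)$. Hence
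\[
\mathbb{E}\,\alpha\leq\frac{k^2\ell}{3m/8}\leq\frac16.
\]
Similarly, given a random subset $Q$ of $P$, each member of $P\setminus Q$ is uniform in $A\setminus Q$. Since $T(Q)$ is disjoint from $Q$,
\[
\mathbb{E}\,\beta\leq\frac{2k\cdot m/(16k)}{3m/8}=\frac13.
\]
We can therefore fix $P$ with $\alpha+2\beta<1$.

By Theorem \ref{PajT}, the tight sets shatter at least $(1-\beta)2^{2k-1}$ subsets of $P$. Exactly half of the subsets of $P$ have at least $k$ elements, so at least a fraction $1-2\beta$ of that half is shattered. A random $k$-element subset of a random member of that half is uniform among the $k$-element subsets of $P$. Thus at least a fraction $1-2\beta>\alpha$ of the $k$-element subsets is shattered, and some good set $K$ is shattered.

Let $R=R_K$, and let $(G,F)$ be the defect fixed for $K$. Choose a tight set $Q$ with $Q\cap K=K\setminus R$. No member of $K\setminus R$ excludes $x_K$, because $F\subseteq G_{K\setminus R}$. No member of $P\setminus K$ excludes it, because $K$ is good. So $x_K\in G_Q$, and the closed sets $G\cap G_Q$ and $F\cap G_Q$ are distinct. Their difference lies in $F\setminus G$, and $G_{Q\cup R}=G_K\cap G_Q\subseteq G\cap G_Q$. They therefore form a defect on $R$ under $Q$. But then $T(Q)$ meets $R\subseteq P$, although $Q$ is tight.
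\end{proof}

\begin{proof}[Proof of Claim \ref{StepC}]
Take $Q$ and $R_1,\dots,R_p$ from Claim \ref{ManyC}. Replace $W$ by $W'=G_Q$, and change the gaps as follows:
\begin{itemize}
\item For each $j$, replace the members of $R_j$ by the single gap $(\bigcup_{a\in R_j}S_a,G,F)$, where $(G,F)$ is a defect on $R_j$ under $Q$.
\item Among the old gaps outside all of the $R_j$, discard those killed by a member of $Q$.
\item Replace each remaining old gap $a$ by $(S_a,G_a\cap W',F_a\cap W')$.
\end{itemize}
Property (b) is clearly preserved. A gap of the first kind satisfies (a) by the definition of a defect. It satisfies (c) because $G_{Q\cup R_j}\subseteq G$, and (d) because $F\setminus G\subseteq\Gamma_a$ for every $a\in R_j$. A gap of the last kind satisfies (a) because $\gamma_a\in W'$, and it inherits (c) and (d). So the result is a state.

Only the discarded gaps lower the weight. The loss is at most the total damage of $Q$, which is at most $2k\cdot 2\ell t/m$.

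The second and third operations do not raise the potential. If $|R_j|=1$, its replacement lowers the potential by at least $1$. If $|R_j|\geq 2$, the term of the new gap is no larger than any of the terms it replaces, and each of those is at least $1$. The potential then drops by at least $|R_j|-1$. In both cases the drop is at least $|R_j|/2$, so the total drop is at least $m/(32k)$.
\end{proof}

Start from the initial state, which has weight $t$, and apply Claim \ref{StepC} for as long as the weight is at least $t/2$. This is allowed, since (\ref{CountE}) then gives $m\geq t/(2\ell)=2^{11}k^2\ell^2$. Each step lowers the potential by at least $1$, so the process reaches a state of weight less than $t/2$.

For an integer $j$, consider the steps taken from states with $2^j\leq m<2^{j+1}$. Before the first of them, the potential is less than $2^{j+1}\ell$. Each of them lowers it by at least $2^j/(32k)$, and no step raises it. So there are at most $64k\ell$ such steps, and together they lose weight at most $2^8k^2\ell^2t/2^j$. Only values with $2^j>t/(4\ell)$ occur, and the sum of $2^{-j}$ over those values is less than $8\ell/t$. The total loss of weight is therefore less than $2^{11}k^2\ell^3=t/2$, a contradiction.
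\end{proof}

The number of closed sets in Theorem \ref{BoolT} cannot be bounded by a polynomial in $n$, even for $k=2$. The extremal example of \cite{NeNo19}, the direct product of $k-1$ copies of the subspace lattice of $\FF_2^d$, has no interval $\B_k$. It has $n=(k-1)(2^d-1)$ points, breadth $(k-1)d$, and at least $2^{(k-1)\lfloor d^2/4\rfloor}$ closed sets. We do not know whether the breadth is $O(k\log n)$ for all closure systems with no interval $\B_k$.

\section{Deciding if a Closure Lattice Has a Given Interval}\label{DichS}

\begin{thm}\label{DichT}
Let $\HH$ be a fixed nonempty finite set of finite lattices.
\begin{enumerate}
\item If $\HH$ contains a Boolean lattice, then the $\HH$-interval problem can be solved in time $2^{O(\log^4 n)}N^{O(1)}$ for inputs of size $N$ on $n$ points.
\item Otherwise the $\HH$-interval problem is NP-complete, even for bases whose left sides have at most two elements.
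\end{enumerate}
\end{thm}

\begin{proof}
For (1), choose $k\geq 2$ so that some member of $\HH$ is isomorphic to an interval of $\B_k$. List the closed sets by starting with $\phi(\emptyset)$ and computing $\phi(Y\cup\{x\})$ for each listed set $Y$ and each point $x$. If the list grows beyond the bound in Theorem \ref{BoolT}, stop and answer yes. Otherwise the whole lattice has been listed, and we examine each of its intervals.

For membership in NP, guess a family of closed sets that is order isomorphic to a member of $\HH$, with least member $G$ and greatest member $F$. The family is all of $[G,F]$ exactly when it contains $\phi(Y\cup\{x\})$ for each of its members $Y$ and each $x\in F$. This can be checked in polynomial time.

To prove hardness, we reduce from CNF satisfiability. Let $h$ be the largest size of a member of $\HH$. Call a lattice \emph{indecomposable} if it is not a direct product of two lattices with more than one element each. For a lattice $L$, let $c(L)$ be the largest size of an indecomposable interval of $L$. Then
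\[
c(L\times L')=\max\{c(L),c(L')\}.
\]
Every lattice is a product of indecomposable lattices, each isomorphic to one of its intervals. So $c(L)\leq 2$ if and only if $L$ is Boolean.

\begin{clm}\label{HostC}
Let $D$ be a fixed lattice with $|D|\geq 3$. From a CNF formula $P$, one can construct in polynomial time a basis, with left sides of size at most two, whose closure lattice $L_D$ has the following properties. If $P$ is satisfiable, then $L_D$ has an interval isomorphic to $D$. If not, then every interval $E$ of $L_D$ with at most $h$ elements has $c(E)<|D|$.
\end{clm}

\begin{proof}[Proof of Claim \ref{HostC}]
We start from the graph used by V. Chv\'atal and P.J. Slater for well-covered graphs \cite{ChSl93}, with each vertex repeated $h$ times. Its vertex set $V$ has $h$ copies of each of the two literals of each variable, and $h$ copies of each clause. Two distinct vertices are adjacent if both are literals of the same variable, if both are clauses, or if one is a clause and the other is a literal in that clause.

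Let $0$ and $1$ be the bounds of $D$, and let $X=V\cup(D\setminus\{0\})$. The basis consists of the following implications:
\begin{itemize}
\item $uv\rightarrow 1$ for each edge $uv$.
\item $vz\rightarrow 1$ for each clause vertex $v$ and each $z\in D\setminus\{0\}$.
\item $z\rightarrow z'$ whenever $0<z'<z$ in $D$, and $zz'\rightarrow z\vee z'$ for all $z,z'\in D\setminus\{0\}$.
\item $1\rightarrow X$.
\end{itemize}
The closed sets other than $X$ are the sets
\[
(I,z)=I\cup\{z'\in D:0<z'\leq z\},
\]
where $I\subseteq V$ spans no edge, $z\neq 1$, and $z=0$ if $I$ contains a clause vertex. An interval $[(I,z),(I',z')]$ is isomorphic to $\B_{|I'\setminus I|}\times[z,z']$. Since $z'\neq 1$, its value of $c$ is less than $|D|$.

Now consider $E=[(I,z),X]$. Suppose that $(I,z)$ stays closed when some vertex $v\notin I$ is added. Then none of the $h$ copies of the same literal or clause is in $I$, and any one of them can be added instead. Thus $|E|>h$. If no vertex can be added, then every member of $E$ other than $X$ has the form $(I,z')$, and there are three cases:
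\begin{itemize}
\item If $I$ contains a clause vertex, then $|E|=2$.
\item If $I$ contains no clause vertex and $z\neq 0$, then $E\cong[z,1]$, so $|E|<|D|$.
\item If $I$ contains no clause vertex and $z=0$, then $E\cong D$. Here the literals in $I$ are consistent, and every clause vertex has a neighbor in $I$. So $P$ is satisfiable.
\end{itemize}
This proves the assertion for unsatisfiable $P$. Given a satisfying assignment, let $I$ contain one copy of each true literal. No vertex can be added to $(I,0)$, so $[(I,0),X]\cong D$.
\end{proof}

Choose $H\in\HH$ with $c(H)$ as small as possible; by assumption, $c(H)\geq 3$. Write $H\cong D_1\times\dots\times D_r$ with each $D_i$ indecomposable and $2\leq|D_i|\leq c(H)$. If $|D_i|\geq 3$, take $L_{D_i}$ from Claim \ref{HostC}. If $|D_i|=2$, let $L_{D_i}=\B_1$, described by one point and no implications. The union of these bases on disjoint ground sets describes $L=L_{D_1}\times\dots\times L_{D_r}$.

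If $P$ is satisfiable, then $L$ has an interval isomorphic to $H$. If it is not, let $E$ be an interval of $L$ with at most $h$ elements. It is a product of intervals of the $L_{D_i}$ with at most $h$ elements each, so $c(E)<c(H)$. By the choice of $H$, no member of $\HH$ is isomorphic to $E$.
\end{proof}

\section{A Lower Bound for Boolean Intervals}\label{EthS}

The interval $\B_0$ is always present, and $\B_1$ is present exactly when $\phi(\emptyset)\neq X$. For all other Boolean lattices, ETH rules out polynomial time.

\begin{thm}\label{EthT}
Let $k\geq 2$ be fixed. Under ETH, the $\{\B_k\}$-interval problem cannot be solved in time $N^{o(\log N)}$, even for bases whose left sides have at most two elements.
\end{thm}

\begin{proof}
Let $P$ be a formula as in Theorem \ref{SparT}. We may assume that no variable occurs twice in one clause.

\begin{clm}\label{MatC}
In time $2^{O(\sqrt{\nu})}$, one can compute an integer $d=O(\sqrt{\nu})$ and sets $A_1,\dots,A_d\subseteq\FF_2^d$ such that $P$ is satisfiable if and only if some symmetric $d\times d$ matrix over $\FF_2$ with zero diagonal has its $i$th column in $A_i$ for every $i$.
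\end{clm}

\begin{clm}\label{SquareC}
From $A_1,\dots,A_d$, one can construct in time $2^{O(d)}$ a basis, with left sides of size at most two, whose closure lattice has an interval $\B_2$ if and only if such a matrix exists.
\end{clm}

\begin{proof}[Proof of Claim \ref{MatC}]
The incidence graph of the variables and clauses has $\nu$ vertices and maximum degree at most three. We give it a \emph{harmonious coloring}: a proper vertex coloring in which each pair of colors appears on at most one edge. The greedy construction is known \cite{LeMi87}, and such colorings have been used before in lower bounds under ETH \cite{ALSZ17}.

Let $q=\lceil\sqrt{\nu}\rceil$ and $d=10q+10$. Color the vertices one at a time. At a vertex $v$, avoid the colors already used $q$ times, the colors within distance two of $v$, and the colors that already appear on an edge together with the color of a neighbor of $v$. These rules forbid at most $q$, $9$ and $9q$ colors respectively. So $d$ colors suffice, and the coloring is harmonious.

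Suppose that the edges at a vertex carry truth values. Call a variable vertex \emph{satisfied} if these values are equal. Call a clause vertex \emph{satisfied} if the value on some edge makes the corresponding literal true. Let $A_i$ consist of the vectors $x$ for which every vertex of color $i$ is satisfied when each edge with colors $i$ and $j$ carries the value $x_j$.

A symmetric matrix with columns in the $A_i$ gives each edge one value and satisfies every vertex, so $P$ is satisfiable. Conversely, take a satisfying assignment. Let the $(i,j)$ entry be the value of the variable on the edge with colors $i$ and $j$, or $0$ if there is no such edge. This matrix has the required properties.
\end{proof}

\begin{proof}[Proof of Claim \ref{SquareC}]
Let $e_1,\dots,e_d$ be the standard basis of $\FF_2^d$. Let $E$ be the set of vectors $(s,x,w)\in(\FF_2^d)^3$ such that $s\neq 0$, $s\cdot x=0$, and $x\in A_i$ whenever $s=e_i$. Membership in $E$ does not depend on $w$. Call $(s,x,w)$ and $(s',x',w')$ \emph{compatible} if
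\[
s\cdot x'=s'\cdot x\qquad\text{and}\qquad s\cdot w'=s'\cdot w.
\]
These conditions are bilinear, and every vector is compatible with itself. Let $X=E\cup\{\omega\}$, where $\omega$ is a new point. The basis consists of the following implications:
\begin{itemize}
\item $uu'\rightarrow u+u'$ for distinct compatible $u,u'\in E$ with $u+u'\in E$.
\item $uu'\rightarrow\omega$ for all other pairs of distinct $u,u'\in E$.
\item $\omega\rightarrow X$.
\end{itemize}
Call a subspace $U$ \emph{admissible} if its vectors are pairwise compatible and $U\setminus\{0\}\subseteq E$. The closed sets other than $X$ are exactly the sets $U\setminus\{0\}$ with $U$ admissible, and we identify them with these subspaces.

The projection $(s,x,w)\mapsto s$ is injective on an admissible subspace, so its dimension is at most $d$. If its dimension is $d$, then it has the form $\{(s,Ts,T's):s\in\FF_2^d\}$ for matrices $T$ and $T'$. Compatibility makes $T$ symmetric, and the definition of $E$ gives it zero diagonal and columns $Te_i\in A_i$. Conversely, any such $T$ satisfies $s\cdot Ts=0$ for all $s$, and gives an admissible subspace with $T'=0$. So it suffices to show that an interval $\B_2$ exists exactly when an admissible subspace of dimension $d$ exists.

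Suppose that $U$ and $U+\langle u'\rangle$ are admissible, with $u'\notin U$. Let $S$ be the projection of $U$. For each $\delta\in S^\perp$, the vector $u'+(0,0,\delta)$ is compatible with all of $U$, and together with $U$ it spans an admissible subspace. Distinct choices of $\delta$ give distinct subspaces, because the projection is injective on each of them. Thus
\begin{equation}\label{ExtE}
\text{$U$ has at least $2^{d-\dim U}$ admissible extensions of dimension $\dim U+1$.}
\end{equation}

Assume that no admissible subspace has dimension $d$. An interval between two admissible subspaces is the subspace lattice of a vector space over $\FF_2$, so it has one, two, or at least five elements. An interval $[U,X]$ has two elements if $U$ is maximal among the admissible subspaces. Otherwise $\dim U\leq d-2$, and the interval has at least six elements by (\ref{ExtE}). So there is no interval $\B_2$.

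Now assume that an admissible subspace of dimension $d$ exists. Let $U$ be a hyperplane in it, let $S$ be the projection of $U$, and fix $s'\notin S$. Every admissible proper extension of $U$ has dimension $d$, and is spanned by $U$ and a vector $(s',x',w')$. Compatibility with $U$ determines the inner products of $x'$ and of $w'$ with all vectors of $S$. Together with $s'\cdot x'=0$, this determines $x'$, and it leaves two possibilities for $w'$. By (\ref{ExtE}), $U$ has exactly two admissible proper extensions. They are incomparable, so $[U,X]\cong\B_2$.
\end{proof}

Let $L$ be the closure lattice from Claim \ref{SquareC}. Add $k-2$ new points that occur in no implication, so that the lattice becomes $L\times\B_{k-2}$. Direct factors of Boolean lattices are Boolean, so this product has an interval $\B_k$ if and only if $L$ has an interval $\B_2$. That happens if and only if $P$ is satisfiable. The input has size $N=2^{O(\sqrt{\nu})}$ and is constructed in time $2^{O(\sqrt{\nu})}$. An algorithm running in time $N^{o(\log N)}$ would therefore decide $P$ in time $2^{o(\nu)}$, contrary to Theorem \ref{SparT}.
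\end{proof}

\section{Intervals of Convex Geometries}\label{ConvS}

In both reductions above, the hidden interval has few closed sets, but its ends differ by many points. The anti-exchange property prevents this.

\begin{thm}\label{ConvT}
For each fixed finite set $\HH$ of finite lattices, the $\HH$-interval problem can be solved in polynomial time on bases that are promised to define convex geometries.
\end{thm}

\begin{proof}
Let $h$ bound the sizes of the members of $\HH$. Let $[G,F]$ be an interval with at most $h$ elements, and let $Z=F\setminus G$. Each cover adds one point, so $|Z|<h$. For each $S\subseteq Z$ and $z\in Z$, select one implication $A\rightarrow A'$ of the basis with $A\subseteq F$, $A\cap Z=S$ and $z\in A'$, if there is one. Let $F'$ be the closure of the union of $Z$ and the selected left sides. Then $F'\subseteq F$, and $G'=F'\setminus Z=F'\cap G$ is closed.

Let $S\subseteq Z$. If $G\cup S$ is closed, then so is $G'\cup S=F'\cap(G\cup S)$. If $G\cup S$ is not closed, then some implication $A\rightarrow A'$ has $A\subseteq G\cup S$ and a point $z\in A'\setminus(G\cup S)$. Since $F$ is closed, $z\in Z\setminus S$. The implication selected for $A\cap Z$ and $z$ then shows that $G'\cup S$ is not closed. Hence $[G',F']\cong[G,F]$.

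It therefore suffices to try every set $Z$ of fewer than $h$ points and every selection of at most $h2^h$ implications. For each choice, compute $F'$ and $G'$ as above, and examine $[G',F']$ if $G'$ is closed.
\end{proof}

The last theorem allows infinitely many excluded intervals. It applies, for example, to graded lattices and to lower semimodular lattices.

\begin{thm}\label{RiceT}
Let $\mathcal{C}$ be a class of finite lattices closed under isomorphism and under taking intervals. Suppose that $\mathcal{C}$ contains the closure lattice of every convex geometry, but omits some finite lattice. Then it is co-NP-hard to decide whether the closure lattice of a given basis belongs to $\mathcal{C}$.
\end{thm}

\begin{proof}
Fix a lattice $H\notin\mathcal{C}$ and a basis $\Sigma_H$ for it, on a set $Z$, with nonempty left sides. We route each implication of $\Sigma_H$ through a copy of the cycle in Bichoupan's reduction \cite{Bic22}; similar chains appear in \cite{Bab26}.

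Let $P$ be a DNF formula with nonempty terms on $p\geq 1$ variables. Represent the literals by $T=\{t_1,f_1,\dots,t_p,f_p\}$, and regard each term as a subset of $T$. Let $Y=\{y_{\sigma,i}:\sigma\in\Sigma_H,\ 0\leq i\leq p\}$. On $T\cup Z\cup Y$, take the following implications:
\begin{itemize}
\item $A\rightarrow y_{\sigma,0}$ and $y_{\sigma,p}\rightarrow A\cup A'$ for each $\sigma=(A\rightarrow A')$ in $\Sigma_H$.
\item $y_{\sigma,i-1}t_i\rightarrow y_{\sigma,i}$ and $y_{\sigma,i-1}f_i\rightarrow y_{\sigma,i}$ for each $\sigma$ and $1\leq i\leq p$.
\item $S\rightarrow Z\cup Y$ for each term $S$ of $P$.
\end{itemize}

Suppose that $P$ is false under some assignment, and let $W\subseteq T$ be the set of its true literals. Then $W$ and $W\cup Z\cup Y$ are closed. A set $C$ between them is closed exactly when $C\cap Z$ is closed for $\Sigma_H$ and $C\cap Y$ consists of those $y_{\sigma,i}$ for which $C$ contains the left side of $\sigma$. This interval is isomorphic to $H$, so the closure lattice is not in $\mathcal{C}$.

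Now suppose that $P$ is a tautology. We show that the system is a convex geometry. The empty set is closed. Assume that $\phi(C\cup\{x\})=\phi(C\cup\{x'\})=D$, where $C$ is closed and $x,x'$ are distinct points outside $C$. No right side meets $T$, so $x,x'\in Z\cup Y$ and $D\cap T=C\cap T$. Since $x\notin C$, the set $C$ contains no term. As $P$ is a tautology, there is an $i$ with $t_i,f_i\notin D$.

Arrange $Z\cup Y$ in levels, in the order
\[
\{y_{\sigma,i}\}_\sigma,\ \dots,\ \{y_{\sigma,p}\}_\sigma,\ Z,\ \{y_{\sigma,0}\}_\sigma,\ \dots,\ \{y_{\sigma,i-1}\}_\sigma.
\]
In each implication whose left side lies in $D$, the points on the right are on a higher level than the points of $Z\cup Y$ on the left. Since $C$ is closed, every new point derived from $C\cup\{x\}$ is then on a higher level than $x$. So $x'$ is higher than $x$, and by symmetry $x$ is higher than $x'$, a contradiction.

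Thus the closure lattice belongs to $\mathcal{C}$ if and only if $P$ is a tautology.
\end{proof}

\end{document}
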